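\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Bin}{\mathrm{Bin}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\rem}{\noindent\textbf{Remark}: }

\title{How Much Must the Device Tell the Server?\\ Exact Limits of Collaborative Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collaborative inference keeps a small model on a device and asks a server for corrections, in the hope that little of the input has to be sent. We determine the best that any such scheme can do, with any number of rounds, for a wide network with Gaussian output weights and a random input on the sphere in dimension $d\to\infty$. Suppose the device stores between $d^\ell$ and $d^{\ell+1}$ bits, downloads between $d^k$ and $d^{k+1}$ bits, and uploads $Rd$ bits. The least mean squared error then tends to
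$D(R)=\sum_{j>\ell}c_j\Pr[\Bin(j,4^{-R})>k]$,
where $c_j$ are the Taylor coefficients of the network's kernel. More generally, the limiting joint laws of the true value, the answer and the upload are exactly those obtained by stopping a Brownian motion with clock $1-D(R)$. For ReLU networks it follows that a false negative rate $\delta$ costs of order $\log\log(1/\delta)$ uploaded bits per coordinate, with a constant that we compute. To leading order, all of these bits are spent on inputs that are finally declared normal.
\end{abstract}

\section{Introduction}
A wearable sensor sees the data but cannot hold the network that interprets them. A server holds the network but does not see the data. Shipping the network exceeds the memory of the device, and shipping every measurement is expensive and exposes the user.

Zhang, Soh, Feng, Zhou and Li~\cite{zhang} proposed a compromise. They write the target as a series $f=\sum_i a_i\phi_i$ in the last hidden layer. The device evaluates a truncation of the series, raised by a constant for safety. When this value crosses the alarm threshold, the input goes to the server, which returns a correction. They bound the approximation error and the two error rates of this design.

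Many other designs use the same resources. The device could send a coarse version of its input and refine it on request. The server could reply with a small model fitted to what it has heard, and the device could use that model to decide what to say next. This leads to the question: \textit{for given amounts of memory, upload and download, how accurate and how safe can the best conversation between device and server be?}

We answer it exactly for wide random networks in high dimension.
\begin{enumerate}
\item Reduction to stopping: every protocol is asymptotically equivalent to a rule for stopping a one-dimensional Brownian motion, and every such rule can be implemented (Prop~\ref{p:main}, the main result).
\item Accuracy: we obtain the optimal approximation error and the optimal curve of false positives against false negatives at every upload rate (Props~\ref{p:approx} and~\ref{p:fp}). At a fixed rate one round is enough, and a constant offset is the best way to gain safety.
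\item Safety: we find the leading term of the expected upload needed for a small false negative rate (Prop~\ref{p:fn}). It is spent on inputs that look normal, which are the ones the trigger of~\cite{zhang} keeps on the device.
\end{enumerate}

\paragraph{Related Work}
Work on split inference usually optimizes within a chosen architecture~\cite{kang,shao}. The closest in spirit is that of Lan et al.~\cite{lan}, who transmit features progressively and derive selection and stopping policies for a linear classifier on a Gaussian mixture. The use of progressive transmission with a stopping rule should be credited to that line of work. Our contribution is an exact converse over all protocols, with the scheme that meets it.

Separate budgets for the two parties go back to asymmetric communication complexity~\cite{mnsw}. The sharpest results we know for problems like ours concern inner products. Chakrabarti and Regev~\cite{cr} proved an interactive lower bound of order $d$. Hadar et al.~\cite{hlps} found the optimal constant for the related problem of estimating a correlation interactively, and Ordentlich and Polyanskiy~\cite{op} found the exact distortion for non-interactive quantization of Gaussian matrix products. We know of no earlier exact interactive trade-off for a nonlinear network. At zero upload our formula reduces to the polynomial staircase familiar from random feature regression~\cite{gmmm}.

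Several ideas in the proofs are borrowed. Prop~\ref{p:bits} combines the projection argument of~\cite{cr} with an analogue, for subspaces, of presampling and dense-source decompositions~\cite{unruh,glmwz}. Isoperimetry at a constant angle was used for a converse in~\cite{wbo}. The upload is a successive refinement code~\cite{ec}. Re-expanding a random polynomial around a point inside the sphere is standard for spin glasses~\cite{subag}, and building a stopping rule from a balance of measures is in the spirit of Rost~\cite{rost}.

\section{Monitoring by Interactive Correction}
We describe the model, the scheme that will turn out to be optimal, and the three metrics.

\subsection{Problem Formulation}
Let $\Omega$ be the unit sphere of $\R^d$ with uniform probability measure $\mu$. The target is
\[
f(x)=\sum_{i=1}^N a_i\phi_i(x)=\langle a,\phi(x)\rangle .
\]
The server holds $a\sim\N(0,I_N)$ and the device holds an independent $x\sim\mu$. Both know the feature map $\phi$, and computation is free. All maps are measurable.

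A \emph{protocol} has two phases. First the server installs a $b$-bit string $J_0=J_0(a)$, the on-device model. Then $x$ arrives and the parties exchange bits along a finite binary protocol tree, which may depend on $J_0$. The server sends at most $r$ bits on every path. We write $\Pi$ for the transcript and $\kappa$ for the number of bits sent by the device. Finally the device outputs a real number $Y$. The parties may share an independent random seed with finitely many values. The \emph{view} of the device consists of the seed, $J_0$, $x$ and $\Pi$.

Throughout, $d\to\infty$, the objects $N,\phi,b,r$ depend on $d$, and $u\ll v$ means $u/v\to0$.

\begin{assumption}\label{a}
There are fixed integers $\ell,k\ge0$ with
\[
d^\ell\ll b\ll d^{\ell+1},\qquad d^k\ll r\ll d^{k+1},
\]
and a fixed series $\xi(t)=\sum_{j\ge0}c_jt^j$ with $c_j\ge0$ and $\xi(1)=1$, such that
\[
\Delta:=\sup_{x,x'\in\Omega}\big|\langle\phi(x),\phi(x')\rangle-\xi(x\cdot x')\big|\ll (b+r)^{-1/2}.
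\]
\end{assumption}

\rem Random ReLU networks of any fixed depth and sufficient polynomial width satisfy this (Prop~\ref{p:relu}).

\subsection{Model Decomposition}
The kernel $\xi(x\cdot x')$ has the exact feature map
\[
\psi(x)=\big(\sqrt{c_j}\,x^{\otimes j}\big)_{j\ge0}\in\mathcal H:=\bigoplus_{j\ge0}(\R^d)^{\otimes j}.
\]
For these features the scheme is easy to describe. The device stores the terms of degree at most $\ell$. With $Rd$ bits it describes $x$ up to a residual $z$ with $\|z\|^2=4^{-R}$. The server returns the terms of degree at most $k$ in $z$. What remains unknown has variance
\begin{equation}\label{e:D}
D(R):=\sum_{j>\ell}c_j\Pr[\Bin(j,4^{-R})>k].
\end{equation}
The function $D$ is continuous, non-increasing, and tends to $0$.

As $R$ grows, the corrections arrive as independent Gaussian increments. Accordingly, let $B$ be a standard Brownian motion and put
\[
M_R:=B_{1-D(R)},\qquad M_\infty:=B_1 .
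\]
A \emph{stopping rule} has finitely many rates $0\le R_1<\dots<R_n$ and finitely many real outputs. At $R_i$ it either continues or stops with an output, with probabilities that depend on $M_{R_1},\dots,M_{R_i}$. It must stop by $R_n$. Let $\tau$ be the rate at which it stops and $Y^*$ its output. We denote by $\mathcal S$ the weak closure of the set of laws of $(M_\infty,Y^*,\tau)$ among probability measures on $\R^3$.

\subsection{Performance Metrics}
We use the metrics of~\cite{zhang}, with zero margin, applied to the final output and averaged over $a$. An input is adverse if $f(x)>\gamma$, for a fixed threshold $\gamma$. A \emph{monitor} is a protocol with outputs $+1$ (alarm) and $-1$ (clear).
\begin{enumerate}
\item \textbf{Approximation Error.} $(\E|f(x)-Y|^p)^{1/p}$, for $1\le p\le2$.
\item \textbf{False Positive Rate.} $\mu_{\rm FP}=\Pr[f(x)\le\gamma,\ Y>0]$.
\item \textbf{False Negative Rate.} $\mu_{\rm FN}=\Pr[f(x)>\gamma,\ Y\le0]$.
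\end{enumerate}

\section{Theoretical Analysis}
We first show that no choice of subspaces leaves less variance than~\eqref{e:D}. We then show that arbitrary messages are no better than subspaces, and derive the three metrics. Assumption~\ref{a} is in force, $P_E$ is the orthogonal projection onto $E$, and $Z$ is a standard normal variable independent of everything else.

\subsection{Residual Variance}

\begin{proposition}\label{p:tensor}
Fix an integer $n\ge1$ and weights $w_j\ge0$ with $\sum_j w_j\le1$. Put $\chi(x)=(\sqrt{w_j}\,x^{\otimes j})_j$ and $T(\theta)=\sum_jw_j\Pr[\Bin(j,\theta)<n]$. Fix $R\ge0$ and $\epsilon>0$, and let $m\ll d^n$. Uniformly over subspaces $F\subset\mathcal H$ of dimension at most $m$,
\[
\mu\big\{x:\|P_F\chi(x)\|^2>T(4^{-R})+\epsilon\big\}\ll 2^{-Rd}.
\]
\end{proposition}
\begin{proof}
The function $T$ is continuous and non-increasing. Choose $0<\theta_1<4^{-R}$ and an integer $\bar\jmath\ge n$ with
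\begin{equation}\label{e:choice}
\sqrt{T(\theta_1)}+\Big(\sum_{j>\bar\jmath}w_j\Big)^{1/2}<\sqrt{T(4^{-R})+\epsilon}.
\end{equation}
For $g\in\Omega$, let $\eta(g)$ be the maximum of $\|P_Ft\|$ over tensor products $t$ of at most $\bar\jmath$ unit vectors, at least $n$ of which equal $g$. We claim that $\int\eta\,d\mu\to0$ uniformly in $F$.

Let $g\sim\mu$, and obtain $\hat g$ from $g^{\otimes n}$ by setting entries with a repeated index to zero. Then
\[
\E\|g^{\otimes n}-\hat g\|^2\le\binom n2\E\sum_ig_i^4=\binom n2\frac3{d+2}.
\]
Distinct multilinear monomials of degree $n$ are orthogonal in $L^2(\mu)$ and have second moment at most $d^{-n}$. Hence $\E\langle t,\hat g\rangle^2\le n!\,d^{-n}\|t\|^2$ for every tensor $t$ of order $n$. Fix an order $j\le\bar\jmath$ and $n$ positions occupied by $g$. For every unit tensor $y$ in the other positions,
\[
\|P_F(\hat g\otimes y)\|^2\le\sum_{e}\sum_{z}\langle e,\hat g\otimes z\rangle^2,
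\]
where $e$ runs over an orthonormal basis of $F$ and $z$ over one of the tensors in the other positions. The right side does not depend on $y$ and has mean at most $n!\,m/d^n\to0$. There are boundedly many choices of order and positions, which proves the claim.

By Markov's inequality the closed set $G=\{\eta\le\eta_d\}$ has measure at least $1/2$, for some $\eta_d\to0$ independent of $F$. Suppose $x\cdot g\ge\sqrt{\theta_1}$ for some $g\in G$. Write $x=\sqrt\theta\,g+\sqrt{1-\theta}\,h$ with $\theta\ge\theta_1$ and a unit vector $h\perp g$. Expand $x^{\otimes j}$ into $2^j$ orthogonal words in $g$ and $h$. The words with fewer than $n$ letters $g$ have total squared norm $\Pr[\Bin(j,\theta)<n]$. For $j\le\bar\jmath$, each other word has a projection of norm at most $\eta_d$. So $\|P_F\chi(x)\|$ is at most the left side of~\eqref{e:choice} plus $2^{\bar\jmath+1}\eta_d$.

For large $d$, every exceptional $x$ is therefore at angle more than $\pi/2-\vartheta$ from $G$, where $\sin\vartheta=\sqrt{\theta_1}$. By L\'evy's isoperimetric inequality~\cite{flm}, the points at angle more than $\pi/2-\vartheta$ from a set of measure at least $1/2$ have at most the measure of a cap of angular radius $\vartheta$. That measure is at most $(\sin\vartheta)^{d-1}=\theta_1^{(d-1)/2}\ll2^{-Rd}$.
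\end{proof}

\rem The only probabilistic estimate concerns typical points $g$. Isoperimetry carries it to exponentially rare points without losing anything in the exponent.

\medskip
The next statement lets us pass between $\psi$ and the actual features $\phi$, in either direction.

\begin{proposition}\label{p:transfer}
Let $(\chi,\chi')$ be $(\phi,\psi)$ or $(\psi,\phi)$. Let $x\in\Omega$, $J$ and $\Pi$ have any joint law, with $J$ and $\Pi$ finitely valued. Let $E(J)$ and $F(J,\Pi)$ be subspaces of the target space of $\chi$, of dimensions at most $m_0$ and $m_1$. Then there are subspaces $E'(J)$ and $F'(J,\Pi)$, with the same bounds on dimension, such that
\[
\E\dist^2(\chi'(x),E'+F')\le\E\dist^2(\chi(x),E+F)+\Delta(1+\sqrt{m_0}+\sqrt{m_1}).
\]
\end{proposition}
\begin{proof}
Condition on $J$ and work in the space $L^2$ of real functions of $(x,\Pi)$. Let $y_i$ and $z_i$ be the coordinates of $\chi(x)$ along orthonormal bases of $E$ and of $(E+F)\ominus E$. The spaces $V_\pi=\mathrm{span}_i\{z_i1_{\Pi=\pi}\}$ are mutually orthogonal and have dimension at most $m_1$. Together with the $y_i$ they span a space $V=V_*\oplus\bigoplus_\pi V_\pi$, an orthogonal sum with $\dim V_*\le m_0$. Let $v$ run over an orthonormal basis adapted to this sum, and put
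\[
Q(\chi):=\min_{(h_v)}\E\Big\|\chi(x)-\sum_v v\,h_v\Big\|^2=\E\|\chi(x)\|^2-\sum_v\big\|\E[v\chi(x)]\big\|^2,
\]
where the $h_v$ are constant vectors. Define $Q(\chi')$ with the same basis. By construction, $Q(\chi)\le\E\dist^2(\chi(x),E+F)$.

Marking an independent copy with a tilde, we have $\|\E[v\chi(x)]\|^2=\E[v\tilde v\langle\chi(x),\chi(\tilde x)\rangle]$. For $m$ orthonormal functions supported on an event of probability $q$, Cauchy--Schwarz gives $\E|\sum v\tilde v|\le q\sqrt m$. Applying this to $V_*$ and to each $V_\pi$ yields $|Q(\chi)-Q(\chi')|\le\Delta(1+\sqrt{m_0}+\sqrt{m_1})$. The best approximation to $\chi'$ can be rewritten as $\sum_iy_ih_i+\sum_iz_ih_{i,\Pi}$. Let $E'$ be spanned by the $h_i$ and $F'$ by the $h_{i,\Pi}$.
\end{proof}

\begin{proposition}\label{p:dist}
Fix $R\ge0$ and $C,\epsilon>0$. Let $W$ be independent of $x\sim\mu$, and let $J$ be a finitely valued function of $W$. Let $\Pi$ be a finitely valued function of $(W,x)$ that takes at most $2^{Rd}$ values for each fixed $W$. Let $E(J),F(J,\Pi)\subset\R^N$ have dimensions at most $Cb$ and $Cr$. Then, uniformly over these choices,
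\[
\Pr\big[\dist^2(\phi(x),E+F)<D(R)-\epsilon\big]\to0 .
\]
\end{proposition}
\begin{proof}
We first prove the statement for $\psi$ and subspaces of $\mathcal H$. Let $P$ project onto the orders above $\ell$, and put $\chi=P\psi$, $E_1=PE$ and $F_1=(PE+PF)\ominus PE$. Then
\[
\dist^2(\psi(x),E+F)\ge\sum_{j>\ell}c_j-\|P_{E_1}\chi(x)\|^2-\|P_{F_1}\chi(x)\|^2 .
\]
Fix $W$ and use Prop~\ref{p:tensor} with $w_j=c_j1_{j>\ell}$. With $n=\ell+1$ and rate $0$ we have $T(1)=0$, so $\|P_{E_1}\chi(x)\|^2\le\epsilon/2$ with probability $1-o(1)$. With $n=k+1$ and rate $R$ we have $T(4^{-R})=\sum_{j>\ell}c_j-D(R)$. A union bound over the at most $2^{Rd}$ possible spaces $F_1$ shows that $\|P_{F_1}\chi(x)\|^2\le T(4^{-R})+\epsilon/2$ with probability $1-o(1)$. This proves the statement for $\psi$.

Now suppose that, for $\phi$, the exceptional event $A$ has probability bounded below along a subsequence. Apply Prop~\ref{p:transfer} to the law conditioned on $A$, using the zero subspace for values of conditional probability zero. We obtain $E'(J),F'(J,\Pi)\subset\mathcal H$ with
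\[
\E[\dist^2(\psi(x),E'+F')\mid A]\le D(R)-\epsilon+o(1).
\]
This contradicts the statement for $\psi$ with $\epsilon/2$.
\end{proof}

\subsection{Reduction to a Stopping Problem}
A stored model need not describe a projection of $a$. A short reply might even act as a key that unlocks a different part of the memory for each input. The next result rules this out: the large subspace $E$ is independent of the input, and only the small subspace $F$ depends on the conversation.

\begin{proposition}\label{p:bits}
Consider a deterministic protocol and let $\epsilon>0$. There is a finitely valued random variable $J$ that determines $J_0$, with $(a,J)$ independent of $x$, and there are subspaces $E(J),F(J,\Pi)\subset\R^N$ with
\[
\E\dim E\le(b+1)/\epsilon,\qquad\E\dim F\le(r+1)/\epsilon,
\]
such that the following holds. Given any value of $(J,\Pi)$ of positive probability, and for every unit vector $v\perp E+F$, the law of $(P_{E+F}a,\langle a,v\rangle)$ is within $\sqrt\epsilon$ in total variation of the law of $(P_{E+F}a,Z)$.
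\end{proposition}
\begin{proof}
For a law $\nu$ on $\R^N$, let $K_\nu(E)$ be the relative entropy, in nats, of its projection onto $E$ with respect to the standard Gaussian on $E$. Put $h_\nu(E)=K_\nu(\R^N)-K_\nu(E)\ge0$. A random variable in the subscript denotes the conditional law of $a$ given that variable. All such quantities below are finite.

Consider all finitely valued $J$ that are drawn from a conditional distribution given $a$ and determine $J_0$, and all assignments $E(J)$. Put
\[
\Psi(J,E)=\E\big[h_J(E)+\epsilon\dim E\big].
\]
Since $\Psi(J_0,\{0\})=I(a;J_0)\le b$, the infimum is at most $b$. Choose $(J,E)$ within $1$ of the infimum, with $(a,J)$ independent of $x$. This gives the bound on $\E\dim E$.

Now run the protocol. Given $J$ and $x$, at most $2^r$ transcripts are possible. Hence
\begin{align*}
\E h_{J,\Pi}(E)-\E h_J(E)&=I(a;\Pi\mid J)-I(P_Ea;\Pi\mid J)\\
&\le I(a;\Pi,x\mid J)=I(a;\Pi\mid J,x)\le r .
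\end{align*}
For each value of $(J,\Pi)$, let $E^+\supseteq E$ have the largest dimension subject to
\[
h_{J,\Pi}(E^+)+2\epsilon\dim E^+\le h_{J,\Pi}(E)+2\epsilon\dim E,
\]
and put $F=E^+\ominus E$. The pair $((J,\Pi),E^+)$ is itself a competitor in the infimum, because $x$ can serve as its auxiliary randomness. Therefore
\[
\Psi(J,E)-1\le\Psi((J,\Pi),E^+)\le\Psi(J,E)+r-\epsilon\,\E\dim F,
\]
which gives the bound on $\E\dim F$.

Finally, let $v\perp E^+$ be a unit vector. Maximality gives $K_{J,\Pi}(E^++\R v)-K_{J,\Pi}(E^+)<2\epsilon$. By the chain rule, the left side is the relative entropy between the two laws in the statement. Pinsker's inequality completes the proof.
\end{proof}

\begin{proposition}\label{p:noise}
Fix $R\ge0$. Take protocols with $\kappa\le Rd$ on every path, and events $A$ determined by the view of the device. Every subsequential weak limit of the measures $\Pr[f(x)\in\cdot\,,A]$ has the form $\lambda*\N(0,D(R))$ for a nonnegative measure $\lambda$.
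\end{proposition}
\begin{proof}
We may assume $D(R)>0$. Fix $0<\epsilon<D(R)$, condition on the seed, and apply Prop~\ref{p:bits}. Outside an event of probability $2\epsilon$, the dimensions of $E$ and $F$ are at most $(b+1)/\epsilon^2$ and $(r+1)/\epsilon^2$. For fixed $W=(a,J)$ at most $2^{Rd}$ transcripts are possible. Apply Prop~\ref{p:dist}, with oversized subspaces replaced by $\{0\}$. It shows that $s:=\dist(\phi(x),E+F)$ satisfies $s^2\ge D(R)-\epsilon$ outside an event of probability $2\epsilon+o(1)$, uniformly in the seed.

Given $J$, the variables $a$ and $x$ are independent, and each event $\{\Pi=\pi\}$ is a product of a set of $a$'s and a set of $x$'s. So $a$ and $x$ remain independent given $(J,\Pi)$. When $s>0$, write
\[
f(x)=\langle P_{E+F}a,\phi(x)\rangle+s\langle a,v\rangle,
\]
where the unit vector $v\perp E+F$ is determined by $(J,\Pi,x)$. By Prop~\ref{p:bits}, the law of $f(x)$ given $(J,\Pi,x)$ is within $\sqrt\epsilon$ of a convolution with $\N(0,s^2)$.

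Integrate over $A$ and over the seed. The measure $\Pr[f(x)\in\cdot\,,A]$ is then within $O(\sqrt\epsilon)+o(1)$, in total variation, of $\lambda_d*\N(0,D(R)-\epsilon)$ for some $\lambda_d\ge0$. Let $\epsilon\to0$ slowly with $d$. The $\lambda_d$ are tight, since convolution with a centered Gaussian keeps at least half of the mass lying outside any interval. Take $\lambda$ to be a subsequential limit.
\end{proof}

We can now prove the main result.

\begin{proposition}\label{p:main}
\emph{(i)} For any sequence of protocols, every subsequential weak limit of the law of $(f(x),Y,\kappa/d)$ belongs to $\mathcal S$.

\emph{(ii)} Every law in $\mathcal S$ is the limit for some sequence of protocols. For the law of a stopping rule, the protocols can be given the same set of outputs and $\kappa\le R_nd+o(d)$.
\end{proposition}
\begin{proof}
(i) Let $(X,Y_\infty,\rho)$ have the limit law. Since $\|\phi\|\to1$ uniformly, $X\sim\N(0,1)$. Choose $0<R_1<\dots<R_n$ that are not atoms of $\rho$. Partition $\R$ into finitely many intervals $I_j$ whose endpoints are not atoms of $Y_\infty$, and pick $y_j\in I_j$. Put $D_i=D(R_i)$, $D_0=1$ and $R_0=-1$.

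Halt the protocol just before the upload would exceed $R_id$ bits. The events $\{\kappa>R_id\}$ and $\{R_{i-1}d<\kappa\le R_id,\ Y\in I_j\}$ are determined by the view in the halted protocol. Prop~\ref{p:noise} gives nonnegative measures with
\begin{align*}
\Pr[X\in\cdot\,,\ \rho>R_i]&=\lambda_i*\N(0,D_i),\\
\Pr[X\in\cdot\,,\ R_{i-1}<\rho\le R_i,\ Y_\infty\in I_j]&=\lambda_{ij}*\N(0,D_i).
\end{align*}
The first identity also holds for $i=0$, with $\lambda_0$ the unit mass at $0$. Gaussian characteristic functions do not vanish, so we may add these identities and cancel $\N(0,D_i)$:
\[
\Lambda_i:=\lambda_{i-1}*\N(0,D_{i-1}-D_i)=\lambda_i+\sum_j\lambda_{ij}.
\]
Define a rule that, on reaching $R_i$, stops with output $y_j$ with probability $(d\lambda_{ij}/d\Lambda_i)(M_{R_i})$. Whatever remains at $R_n$ stops with output $0$. By induction, $M_{R_i}$ has measure $\Lambda_i$ on the event that $R_i$ is reached. So $M_\infty$ has measure $\lambda_{ij}*\N(0,D_i)$ on the event that option $j$ is taken there. Up to an error $\Pr[\rho>R_n]$ in total variation, $(M_\infty,Y^*,\tau)$ thus has the law of $(X,Y_\infty,\rho)$ with the last two coordinates rounded to the grids. Refining and extending the grids proves (i).

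(ii) By a diagonal argument it suffices to treat one rule. We may assume that its probabilities are continuous functions, since these are dense in $L^1$ of any Gaussian law. Put $R_0=0$.

\emph{Upload.} For fixed $0<\vartheta<\pi/2$, the sphere is covered by $(\sin\vartheta)^{-d}2^{o(d)}$ caps of angular radius $\vartheta$~\cite{rogers}. Start from $S_0=\{0\}$. In stage $i$, use $\sin\vartheta=2^{-(R_i-R_{i-1})}$. The device names a cap containing the direction of $x-P_{S_{i-1}}x$ (any cap if this vector is zero), and $S_i$ is spanned by $S_{i-1}$ and the center of the cap. If $R_1=0$, the first message is empty and $S_1=\{0\}$. The first $i$ messages form a function $\Pi_i(x)$ of length $R_id+o(d)$, and $\dist^2(x,S_i)\le4^{-R_i}$.

\emph{Subspaces.} Let $\tilde E\subset\mathcal H$ consist of the orders at most $\ell$. Let $\tilde F_i$ be spanned by the products of at most $\bar\jmath$ vectors, at most $k$ of which lie outside $S_i$. Then $\dim\tilde E=O(d^\ell)$ and $\dim\tilde F_i\le(2n)^{\bar\jmath+1}d^k$. Let $\bar\jmath\to\infty$ so slowly that the last bound is $o(r)$. Expanding the tensor powers of $P_{S_i}x+(x-P_{S_i}x)$ gives
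\[
\dist^2(\psi(x),\tilde E+\tilde F_i)\le D(R_i)+\sum_{j>\bar\jmath}c_j .
\]
Prop~\ref{p:transfer}, with $J$ constant, turns these into subspaces $E_i$ and $F_i(\Pi_i)$ of $\R^N$. Put
\[
H_0=E_1+\dots+E_n,\qquad H_i=H_{i-1}+F_i,\qquad s_i=\dist(\phi(x),H_i).
\]
Then $\E s_i^2\le D(R_i)+o(1)$. Prop~\ref{p:dist}, at rates slightly above $R_i$, gives the matching lower bound in probability. Hence $s_i^2\to D(R_i)$ in $L^1$ for $1\le i\le n$.

\emph{Memory and download.} The device stores the coordinates of $a$ in an orthonormal basis of $H_0$. In stage $i$ the server sends those in a basis of $H_i\ominus H_{i-1}$. The budgets allow a number of bits per coordinate that tends to infinity, so we can use a symmetric quantizer with mean squared error $o(1)$. Given $x$, the coordinates are independent standard normals, and the quantization errors are independent and centered. After stage $i$ the device therefore knows
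\[
\hat f_i=\langle a,P_{H_i}\phi(x)\rangle+o_{L^2}(1).
\]
Given $x$, the main terms, followed by $f(x)$, form a Gaussian sequence with independent increments, and the $i$-th has variance $\|\phi(x)\|^2-s_i^2$. So $(\hat f_1,\dots,\hat f_n,f(x))$ converges in law to $(M_{R_1},\dots,M_{R_n},M_\infty)$. The device applies the rule to the $\hat f_i$, using the seed to realize its probabilities up to $o(1)$, and ends the conversation when the rule stops.
\end{proof}

\rem The optimal upload is a prefix of a code for $x$ that does not depend on $a$. The replies of the server influence only how long the prefix is.

\subsection{Approximation Error}

\begin{proposition}\label{p:approx}
Fix $R\ge0$ and $1\le p\le2$. The infimum of the approximation error over protocols with $\kappa\le Rd$ tends to $\sqrt{D(R)}\,\|Z\|_p$.
\end{proposition}
\begin{proof}
For a stopping rule, $M_\infty-M_\tau$ is $\N(0,D(\tau))$ given the past. Shifting a centered Gaussian makes its absolute value stochastically larger. So, for $K>0$,
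\[
\E\min(|M_\infty-Y^*|,K)^p\ge\E\min(\sqrt{D(\tau)}\,|Z|,K)^p .
\]
Both sides are weakly continuous in the law of the triple, so the inequality holds on $\mathcal S$. Protocols with bounded error give tight laws, whose limits have third coordinate at most $R$. Prop~\ref{p:main}(i) and $K\to\infty$ give the lower bound.

For the upper bound, output $\hat f_1$ from the one-stage construction, for which $f(x)-\hat f_1$ has the law of $s_1Z+o_{L^2}(1)$. Take $R_1=0$ if $R=0$, and let $R_1\uparrow R$ otherwise.
\end{proof}

\rem (1) If $k\le\ell$, then $D(0)=\sum_{j>\ell}c_j$ is the error of the stored truncation alone. A server that hears $o(d)$ bits is then of no use, however many rounds are allowed.

(2) Put $q=1-4^{-R}$. Short corrections, as in~\cite{zhang}, correspond to $k=0$, where $D(R)=\sum_{j>\ell}c_j(1-q^j)$. For $k\ge\ell$ the optimal error is a Taylor remainder of the kernel:
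\[
D(R)=\xi(1)-\sum_{i=0}^k\frac{\xi^{(i)}(q)}{i!}(1-q)^i .
\]

\subsection{False Positive Rate}
At a fixed upload rate, the constant offset of~\cite{zhang} is optimal when it is added to the corrected estimate.

\begin{proposition}\label{p:fp}
Suppose $0<D(R)<1$. For $t\in\R$ put
\[
\alpha_t=\Pr[M_\infty\le\gamma<M_R+t],\qquad\delta_t=\Pr[M_R+t\le\gamma<M_\infty].
\]
There are one-round monitors with $\kappa\le Rd$ and $(\mu_{\rm FP},\mu_{\rm FN})\to(\alpha_t,\delta_t)$. All monitors with $\kappa\le Rd$ and $\limsup\mu_{\rm FN}\le\delta_t$ satisfy $\liminf\mu_{\rm FP}\ge\alpha_t$.
\end{proposition}
\begin{proof}
For the first claim, use the protocol of Prop~\ref{p:approx} and raise an alarm when $\hat f_1+t>\gamma$. For the second, apply Prop~\ref{p:noise} to the events $\{Y=\pm1\}$ along a convergent subsequence. The resulting measures satisfy $(\lambda_++\lambda_-)*\N(0,D(R))=\N(0,1)$, so their sum is the law of $M_R$. The limiting error rates are thus those of a randomized test based on $M_R$. Since $\Pr[M_\infty>\gamma\mid M_R]$ is strictly increasing in $M_R$, the Neyman--Pearson lemma shows that threshold tests are optimal.
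\end{proof}

\subsection{False Negative Rate}
Now let the upload vary with the input. Define $R^*(\alpha,\delta)$ as the infimum of $\limsup\E\kappa/d$ over sequences of monitors with $\limsup\mu_{\rm FP}\le\alpha$ and $\limsup\mu_{\rm FN}\le\delta$. Let $p_0=\Pr[Z\le\gamma]$ be the limiting fraction of normal inputs.

\begin{proposition}\label{p:fn}
Suppose $D(R)=2^{-\beta R+o(R)}$ as $R\to\infty$, with $0<\beta<\infty$. For fixed $0<\alpha<p_0$ and $\delta\to0$,
\[
R^*(\alpha,\delta)=\frac{p_0-\alpha+o(1)}{\beta}\,\log_2\ln\frac1\delta .
\]
\end{proposition}
\begin{proof}
Put $L=\beta^{-1}\log_2\ln(1/\delta)$, so that $D(cL)=(\ln(1/\delta))^{-c+o(1)}$ for fixed $c>0$. Fix $0<\epsilon<\alpha$.

For the lower bound, take admissible monitors with $\limsup\E\kappa/d=\bar R<\infty$. Their laws are tight. In any limit the first coordinate has no atoms and the second is $\pm1$, so the error events are continuity sets. By Prop~\ref{p:main}(i), some stopping rule satisfies
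\begin{gather*}
\Pr[M_\infty>\gamma,\ Y^*\le0]\le2\delta,\qquad\Pr[Y^*\le0]\ge p_0-\alpha-\epsilon,\\
\E\min(\tau,L)\le\bar R+1 .
\end{gather*}
Let $K=|\gamma|+\epsilon^{-1/2}$. Since $\E M_\tau^2\le1$, we have $\Pr[M_\tau<-K]\le\epsilon$. On the event
\[
A=\{Y^*\le0,\ \tau\le(1-\epsilon)L,\ M_\tau\ge-K\},
\]
the probability of $M_\infty>\gamma$ given the past is at least
\[
\Pr\Big[Z>(\gamma+K)\big/\sqrt{D((1-\epsilon)L)}\Big]\ge\sqrt\delta
\]
for small $\delta$. Hence $\Pr[A]\le2\sqrt\delta$, and
\begin{equation}\label{e:early}
\Pr[Y^*\le0,\ \tau\le(1-\epsilon)L]\le\epsilon+2\sqrt\delta .
\end{equation}
It follows that $\bar R+1\ge(p_0-\alpha-2\epsilon-2\sqrt\delta)(1-\epsilon)L$.

For the upper bound, choose $t>0$ with $\Pr[\gamma-2t<Z\le\gamma]=\alpha-\epsilon$. At a rate $R_1$, raise an alarm if $M_{R_1}+2t>\gamma$. Otherwise continue to $R_2=(1+\epsilon)L$, and raise an alarm exactly when $M_{R_2}+t>\gamma$. The false positive rate is at most
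\[
\Pr[M_\infty\le\gamma<M_{R_1}+2t]+D(R_1)/t^2 .
\]
As $R_1\to\infty$ this tends to $\alpha-\epsilon$, and the probability of continuing tends to $p_0-\alpha+\epsilon$. Fix $R_1$, independently of $\delta$, so that both are within $\epsilon$ of their limits. For small $\delta$ the false negative rate is at most $\Pr[Z>t/\sqrt{D(R_2)}]\le\delta$, and $\E\tau\le R_1+(p_0-\alpha+2\epsilon)(1+\epsilon)L$. Prop~\ref{p:main}(ii) implements the rule with bounded $\kappa/d$, so $\E\kappa/d\to\E\tau$. Let $\delta\to0$ and then $\epsilon\to0$.
\end{proof}

\rem The lower bound counts only the bits sent on cleared inputs, and it is already tight. By~\eqref{e:early}, the fraction of inputs that can be cleared in silence tends to zero with $\delta$. The optimal rule above reverses the trigger of~\cite{zhang}: it stops early when the estimate is high and keeps talking when the estimate is low. This does not contradict~\cite{zhang}, whose guarantees are useful when the truncation error is small in the supremum norm. Here the error has a Gaussian component.

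\subsection{Summary and Practical Implications}

\noindent\textbf{General Case}: The network enters only through $D$. Designing a monitor amounts to choosing a stopping rule for $M$. The price of safety is set by the decay of $D$, which can be read from the estimate $\Pr[\Bin(j,\theta)>k]\asymp\min(1,j\theta)^{k+1}$. This holds for $j>k$ and $\theta\le1/2$, with constants depending on $k$.

\medskip
\noindent\textbf{Exponential Decay}: Suppose that $c_j$ decays exponentially and is positive for some $j>\max(\ell,k)$. Then $D(R)\asymp4^{-(k+1)R}$, so $\beta=2(k+1)$. Replying with a local linear model in place of a few numbers halves the upload in Prop~\ref{p:fn}.

\medskip
\noindent\textbf{Power-law Decay}: Suppose that $\sum_{j\ge m}c_j\asymp m^{-\zeta}$ with $\zeta>0$. Summation by parts gives $\beta=2\min(k+1,\zeta)$. Longer replies stop improving the exponent once $k+1\ge\zeta$. In both cases, the memory level $\ell$ has no effect on $\beta$.

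\section{Validation for ReLU Networks}
We verify Assumption~\ref{a} analytically and evaluate the formula in one case. Let $\phi^0(x)=x$ and $\phi^t=\sqrt{2/N}\,(W_t\phi^{t-1})_+$ for $1\le t\le h$, where the $W_t$ have $N$ rows and independent standard normal entries. Put $\phi=\phi^h$. Let $\xi$ be the $h$-fold composition of the arc-cosine kernel~\cite{cs}
\[
\xi_1(t)=\big(\sqrt{1-t^2}+(\pi-\arccos t)\,t\big)/\pi,
\]
whose Taylor coefficients are nonnegative and sum to $1$. The following is a uniform form of a standard estimate~\cite{dfs}.

\begin{proposition}\label{p:relu}
Fix the depth $h$ and let $N/\log N\gg d(b+r)$. With probability tending to one over the hidden weights, $\Delta=O(\sqrt{d\log N/N})\ll(b+r)^{-1/2}$.
\end{proposition}
\begin{proof}
Fix $x,x'$ and suppose that their images $y,y'$ in one layer have norms in $[1/2,2]$. Their inner product in the next layer is an average of $N$ independent variables of bounded subexponential norm. Its mean is $\|y\|\|y'\|\,\xi_1\big(y\cdot y'/(\|y\|\|y'\|)\big)$, a Lipschitz function of the Gram matrix of $y,y'$. By Bernstein's inequality and induction on the layer, for small $\eta$ the final Gram matrix has error $O(\eta)$ except with probability $O(e^{-cN\eta^2})$. Take $\eta=C\sqrt{d\log N/N}$ and a union bound over pairs from a $1/N$-net of size at most $(3N)^d$. With probability tending to one, all $\|W_t\|\le3\sqrt N$. Then $\phi$ is $O(1)$-Lipschitz, which extends the bound to $\Omega$.
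\end{proof}

\rem At every depth $\xi'(1)=1$ and $\xi$ is not a polynomial, so $\beta=2$ for $k=0$. For one hidden layer, $\xi_1''(t)=1/(\pi\sqrt{1-t^2})$ gives $\zeta=3/2$, so $\beta=3$ for every $k\ge1$.

\medskip
Take one hidden layer and $\ell=1$, and write $\cos\vartheta=1-4^{-R}$. The optimal mean squared errors are as follows.
\begin{center}
\begin{tabular}{clcccc}
\toprule
 & $D(R)$ & $R=0$ & $1/2$ & $1$ & $2$\\
\midrule
$k=0$ & $\frac12(1-\cos\vartheta)-\frac1\pi(\sin\vartheta-\vartheta\cos\vartheta)$ & 0.182 & 0.141 & 0.087 & 0.027\\[2pt]
$k=1$ & $\frac1\pi(\vartheta-\sin\vartheta)$ & 0.182 & 0.058 & 0.020 & 0.002\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}
For wide random networks in high dimension, collaborative inference with arbitrary messages reduces exactly to stopping a Brownian motion. A stored truncation, additive corrections and a constant offset are all optimal. Silence on normal-looking inputs, however, is incompatible with a very small false negative rate.

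The results are averages over Gaussian output weights, and they let $d\to\infty$ before $\delta\to0$. They count bits and ignore computation: the optimal protocols use exponentially large codebooks and let the device evaluate $\phi$. The exact trade-off at the critical budgets $b\asymp d^\ell$ and $r\asymp d^k$, and for narrower or trained networks, remains open.

\end{document}
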